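# The Worst-Case Hölder Order of Well-Posed Semialgebraic Set Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how slowly the approximate solutions of a well-posed semialgebraic set optimization problem can approach its solution set. Let the constraint set be compact in $\mathbb R^n$ and the image space be $\mathbb R^m$. Suppose that the constraint set, the graph of the objective map and the ordering cone are described by polynomials of degree at most $d\ge2$. For the lower, upper and set less relations, metric or generalized well-posedness implies that, for small $\varepsilon$, all $\varepsilon$-solutions lie within $\varepsilon^{1/N}$ of the solution set, where $N=d^{O(n^2m^2)}$. For $n\ge5$ and $m\ge6$, explicit examples show that this is optimal up to the constant in the exponent. In the same range, the worst order is $d^{\Theta(nm^2)}$ for problems with finitely many solutions and $d^{\Theta(n\min\{n,m\})}$ for polynomial vector problems.

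**Keywords** Set order relation · Set optimization problem · Well-posedness · Hölder error bound · Semialgebraic set

**Mathematics Subject Classification (2020)** 49K40 · 90C29 · 14P10

## 1 Introduction

Well-posedness guarantees that solving an optimization problem approximately yields a point near a true solution. Tikhonov's definition [18] concerns problems with one solution. For problems with many solutions, one asks either that minimizing sequences cluster in the solution set or that their distance to this set tends to zero [3]. Neither condition tells us how accurately the problem has to be solved.

In set optimization, the values of a set-valued objective map are compared by set order relations [11, 15]. Zhang et al. [20] introduced well-posedness for the lower set less relation, and Dhingra and Lalitha [7] studied a metric version. Vui et al. [19] treated generalized and metric well-posedness for the lower, upper and set less relations together. They gave sufficient conditions [19, Theorems 3 and 4] and related well-posedness to the sets of $\varepsilon$-solutions [19, Section 4]. Their results show that the Hausdorff distance $h(\varepsilon)$ between these sets and the solution set tends to zero, but give no rate.

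For bounded semialgebraic problems, one expects $h(\varepsilon)=O(\varepsilon^{1/\rho})$, and the question is how large the order $\rho$ can be. In scalar optimization, this is the subject of effective Łojasiewicz inequalities [1, 13, 17]. For a polynomial problem of degree $d$ with a unique minimizer on a compact subset of $\mathbb R^n$, the order is at most $(8d)^{2(n+7)}$ by [1, Theorem 1]. Li et al. [16] obtained explicit exponents for parametric polynomial systems, and Jiao et al. [12] proved Hölder estimates for polynomial vector problems that are nondegenerate at infinity. Criteria for error bounds in set optimization appear in [10]. We know of no earlier estimate of the worst order of a set optimization problem in terms of the degree and the dimensions.

In this paper, we find this order up to a constant in the exponent. Consider compact constraint sets in $\mathbb R^n$, values in $\mathbb R^m$ and data of degree at most $d$, where $n\ge5$, $m\ge6$ and $d\ge2$. For each of the three relations, and for both metric and generalized well-posedness, we obtain the following table.

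| Class of well-posed problems | Worst order |
|---|---|
| All set optimization problems | $d^{\Theta(n^2m^2)}$ |
| Problems with finitely many solutions | $d^{\Theta(nm^2)}$ |
| Polynomial vector problems | $d^{\Theta(n\min\{n,m\})}$ |

The main result is the lower bound in the first row. For $n=2k+3$ and $m=2r+4$, we construct problems of order exactly $d^{k^2r^2}+1$. One version has a Lipschitz objective map and is metrically well-posed. Another has a discontinuous objective map and is generalized well-posed. The examples for the second row satisfy all the hypotheses of [19, Theorems 3 and 4], and so they limit every quantitative form of those theorems.

Our constructions start from the classical chain $x_i=x_{i-1}^d$ (see [17] and [1, Example 1]). Reusing variables under a quantifier to produce high degrees is an idea from lower bounds for quantifier elimination [6]. Here the quantifiers cannot be chosen: they must come from the set relation and the definition of minimality, and the problem must remain well-posed.

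Section 2 collects definitions and tools. Section 3 proves the upper bounds. Section 4 gives the constructions and deduces that these bounds are sharp.

## 2 Preliminaries

Let $K\subset\mathbb R^m$ be a closed convex pointed cone and let $e\in\operatorname{int}K$. For nonempty $A,B\subset\mathbb R^m$, put
$$A\le^l B\iff B\subset A+K,\qquad A\le^u B\iff A\subset B-K,$$
and write $A\le^sB$ if both relations hold. Let $M\subset\mathbb R^n$ be nonempty and compact, and let $F:M\rightrightarrows\mathbb R^m$ have nonempty values. For $\alpha\in\{l,u,s\}$, we consider the problem
$$(\mathrm P_\alpha)\qquad \alpha\text{-}\operatorname{Min}F(x)\quad\text{subject to } x\in M.$$
A point $z\in M$ is a solution if $x\in M$ and $F(x)\le^\alpha F(z)$ imply $F(z)\le^\alpha F(x)$. The solution set is denoted by $\alpha\text{-}\operatorname{Min}F$. When it is nonempty, we define, for $\varepsilon\ge0$,
$$S_\alpha(\varepsilon):=\{x\in M\mid \exists z\in\alpha\text{-}\operatorname{Min}F,\ F(x)\le^\alpha F(z)+\varepsilon e\},$$
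$$h_\alpha(\varepsilon):=\sup_{x\in S_\alpha(\varepsilon)}\operatorname{dist}(x,\alpha\text{-}\operatorname{Min}F).$$
Thus $h_\alpha(\varepsilon)$ is the Hausdorff distance between $S_\alpha(\varepsilon)$ and the solution set.

**Definition 1** Problem $(\mathrm P_\alpha)$, with a nonempty solution set, is called

(a) *metrically well-posed* if $h_\alpha(\varepsilon)\to0$ as $\varepsilon\downarrow0$;

(b) *generalized well-posed* if every sequence $x_\nu\in S_\alpha(\varepsilon_\nu)$ with $\varepsilon_\nu\to0$ has a subsequence converging to a solution.

In either case, its *order* is
$$\rho_\alpha:=\inf\{\rho>0\mid h_\alpha(\varepsilon)=O(\varepsilon^{1/\rho})\text{ as }\varepsilon\downarrow0\}.$$

Condition (b) is [19, Definition 6], and (a) restates [19, Definition 8]. Condition (a) is also equivalent to [19, Definition 7]. Indeed, for $x\in S_\alpha(\varepsilon)$, the level set $\{x'\in M\mid F(x')\le^\alpha F(x)+\varepsilon e\}$ contains $x$ and lies in $S_\alpha(2\varepsilon)$.

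**Lemma 1** [19, Theorems 1–3 and Corollary 1]

(i) *Problem $(\mathrm P_\alpha)$ is generalized well-posed if and only if it is metrically well-posed and its solution set is compact.*

(ii) *If $F$ is continuous and compact-valued and the solution set is nonempty and compact, then $(\mathrm P_\alpha)$ is generalized well-posed.*

**Definition 2** A set has *degree at most $D$* if it is a finite Boolean combination of sets $\{P=0\}$ and $\{P>0\}$, where the $P$ are real polynomials of degree at most $D$. Problem $(\mathrm P_\alpha)$ has *degree at most $d$* if $M$, $K$ and the graph of $F$ do. It is a *polynomial vector problem* of degree at most $d$ if, in addition, $F(x)=\{f(x)\}$ for a polynomial map $f$ of degree at most $d$.

All degree bounds are taken to be at least $2$. Constants implied by $O(\cdot)$ or $\Theta(\cdot)$ in an exponent are absolute.

**Lemma 2** [2, Theorem 14.16] *If $A\subset\mathbb R^p\times\mathbb R^q$ has degree at most $D$, then $\{x\mid\exists y,\ (x,y)\in A\}$ and $\{x\mid\forall y,\ (x,y)\in A\}$ have degree at most $D^{O(q)}$. The bound is independent of $p$ and of the number of polynomials.*

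**Lemma 3** (see [4, 8])

(i) *A semialgebraic set-valued map with nonempty values has a semialgebraic selection.*

(ii) *A nonnegative semialgebraic function on $(0,t_1)$ either vanishes near $0$ or is asymptotic to $ct^\gamma$ as $t\downarrow0$, with $c>0$ and $\gamma\in\mathbb Q$.*

(iii) *For a semialgebraic family of maps from subsets of $\mathbb R$ to $\mathbb R^p$, there is an integer $L$ with the following property. Up to finitely many points, the domain of each map is a union of at most $L$ open intervals on which all its coordinates are $C^1$ and monotone.*

We write $\operatorname{Limsup}_{\eta\downarrow0}A_\eta$ for the closed set of all limits of sequences $a_\nu\in A_{\eta_\nu}$ with $\eta_\nu\downarrow0$.

**Lemma 4** *Let $(A_\eta)_{\eta>0}$ be a semialgebraic family of subsets of $(0,\infty)$ with $\int_{A_\eta}dt/t\le C$ for all $\eta$. Then $A:=(0,\infty)\cap\operatorname{Limsup}_{\eta\downarrow0}A_\eta$ satisfies $\int_A dt/t\le C$.*

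*Proof* Describe the family by nonzero polynomials $P(t,\eta)$. After dividing by powers of $\eta$, we may assume that no $P(\cdot,0)$ is identically zero. Outside the finitely many roots of these polynomials, all signs are constant near $(t,0)$. Hence all but finitely many $t\in A$ belong to $A_\eta$ for every sufficiently small $\eta$. Fatou's lemma gives the conclusion. □

## 3 Hölder Estimates for Well-Posed Set Optimization Problems

The general error bound of [1, Theorem 2] has exponent $D^{O(n^2)}$ for systems of degree $D$ in $\mathbb R^n$, which would cost us an extra factor $n$. Moreover, the sets we meet need not be closed. We therefore prove the estimate that we need. The proof combines a minimization in the manner of Ekeland [9] with the curve-length argument used for gradient inequalities in [5, 14].

**Proposition 1** *Let $q\ge1$, and let $T\subset\mathbb R^n\times\mathbb R^q\times[0,\infty)$ be a bounded semialgebraic set, with points written as $(w,t)=(x,z,t)$. Suppose that each polynomial in a description of $T$ either has degree at most $D$, or depends only on $z$ and has degree at most $D'$. Then there are an integer $N\le(D^nD')^{O(q)}$ and $t_0>0$ with the following property. For every $(\bar w,\bar t)\in T$ with $\bar t<t_0$, there is $(w^*,0)\in\operatorname{cl}T$ such that $\|w^*-\bar w\|\le\bar t^{1/N}$.*

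*Proof* Our choice of $N$ will depend only on $n,q,D,D'$. By taking finite unions, we may therefore assume that
$$T=\{P_i=0\ (i\in I),\ P_j>0\ (j\in J)\}.$$
Choose $R$ with $\|w\|<R$ on $T$.

*Step 1: a planar set of slopes.* For $J'\subset J$ and $\delta,\eta>0$, put
$$Q_\delta:=\sum_{i\in I}P_i^2+\sum_{j\in J'}(P_j-\delta)^2.$$
Let $W_{\delta,\eta}$ be the set of $(t,\theta)\in\mathbb R\times[0,\infty)$ for which some $w$ satisfies
$$\|w\|<R,\quad Q_\delta(w,t)=\eta,\quad \partial_tQ_\delta(w,t)\ne0,\quad \|\nabla_wQ_\delta(w,t)\|\le\theta\,|\partial_tQ_\delta(w,t)|.\tag{1}$$
Define
$$W:=\operatorname{Limsup}_{\delta\downarrow0}\ \operatorname{Limsup}_{\eta\downarrow0}\ W_{\delta,\eta}.$$

To bound the degree of $W$, write $Q_\delta=Q'(x,z,t,\delta)+Q''(z,\delta)$ with $\deg Q'\le2D$ and $\deg Q''\le2D'$. Replace $Q''$ and $\nabla_zQ''$ in (1) by new free variables. After squaring the inequalities, the conditions have degree at most $4D$. By Lemma 2, eliminating $x$ gives degree $D^{O(n)}$. Substituting back $Q''$ and $\nabla_zQ''$ multiplies the degree by at most $2D'$. We then eliminate $z$. Each of the two upper limits requires only four further quantified variables. Hence $W$ has degree at most an integer $N_1=(D^nD')^{O(q)}$, independent of $J'$. Set $N:=N_1+1$.

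*Step 2: there is $t_0>0$ such that, for every $J'$,*
$$(t,Nt^{1-1/N})\notin W\qquad(0<t<t_0).\tag{2}$$
Suppose not. Then, for some $J'$, the semialgebraic function $\sigma(t):=\inf\{\theta\mid(t,\theta)\in W\}$ is finite for all small $t>0$, and $\sigma(t)\le Nt^{1-1/N}$ along a sequence tending to $0$. The graph of $\sigma$ lies in the boundary of $W$. So $P(t,\sigma(t))=0$ near $0$ for a nonzero polynomial $P$ of degree at most $N_1$.

If $\sigma$ does not vanish near $0$, then $\sigma(t)\sim ct^\gamma$ with $\gamma\ge1-1/N$. Two distinct monomials of $P$ must have the same order along the graph, so $\gamma$ is a fraction with denominator at most $N_1$. Since $\gamma>1-1/N_1$, it follows that $\gamma\ge1$. In either case, there are $C,t_1>0$ with $\sigma(t)<Ct$ on $(0,t_1)$.

Put $A_{\delta,\eta}:=\{t>0\mid(t,Ct)\in W_{\delta,\eta}\}$. Condition (1) is preserved when $\theta$ increases, and $\sigma(t)<Ct$ is a strict inequality. Therefore,
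$$(0,t_1)\subset\operatorname{Limsup}_{\delta\downarrow0}\ \operatorname{Limsup}_{\eta\downarrow0}\ A_{\delta,\eta}.\tag{3}$$
For $t\in A_{\delta,\eta}$, choose a point $w_{\delta,\eta}(t)$ satisfying (1) with $\theta=Ct$, semialgebraically in $(\delta,\eta,t)$. Differentiating $Q_\delta(w_{\delta,\eta}(t),t)=\eta$ on the intervals of Lemma 3 (iii), we get
$$0<|\partial_tQ_\delta|=|\langle\nabla_wQ_\delta,w'_{\delta,\eta}(t)\rangle|\le Ct\,|\partial_tQ_\delta|\,\|w'_{\delta,\eta}(t)\|.$$
Thus $1/t\le C\|w'_{\delta,\eta}(t)\|$. On each of the at most $L$ intervals, every coordinate of $w_{\delta,\eta}$ is monotone with values in $(-R,R)$. Hence
$$\int_{A_{\delta,\eta}}\frac{dt}t\le2CRL(n+q)\qquad\text{for all }\delta,\eta>0.$$
Two applications of Lemma 4, together with (3), give $\int_0^{t_1}dt/t<\infty$. This contradiction proves (2).

*Step 3: construction of $w^*$.* Let $(\bar w,\bar t)\in T$ with $\bar t<t_0$. The set
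$$T_\delta:=\{P_i=0\ (i\in I),\ P_j\ge\delta\ (j\in J)\}\subset T$$
is compact and contains $(\bar w,\bar t)$ for small $\delta>0$. Let $(w_\delta,t_\delta)$ minimize $t^{1/N}+\|w-\bar w\|$ on $T_\delta$. Then $t_\delta\le\bar t$ and $\|w_\delta-\bar w\|\le\bar t^{1/N}$. Along a sequence $\delta\downarrow0$, these points converge to some $(w^*,t^*)\in\operatorname{cl}T$, and the set $J':=\{j\in J\mid P_j(w_\delta,t_\delta)=\delta\}$ is constant. It remains to show that $t^*=0$.

Assume that $t^*>0$, and fix $\delta$ in the sequence with $t_\delta>0$. Take a closed ball $U\subset\{\|w\|<R,\ t>0\}$ centered at $(w_\delta,t_\delta)$ and so small that $U\cap\{Q_\delta=0\}\subset T_\delta$. The center is the unique minimizer on $U\cap\{Q_\delta=0\}$ of
$$g(w,t):=t^{1/N}+\|w-\bar w\|+\|w-w_\delta\|^2+(t-t_\delta)^2.$$
Since $Q_\delta\ge0$, the minimizers of $g+\lambda Q_\delta$ on $U$ converge to the center as $\lambda\to\infty$. They are eventually interior points. The term $\|w-\bar w\|$ is $1$-Lipschitz and independent of $t$, so at these minimizers
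$$\lambda\,\partial_tQ_\delta=-\frac1N\,t_\delta^{1/N-1}+o(1),\qquad\lambda\|\nabla_wQ_\delta\|\le1+o(1).$$
In particular, $\partial_tQ_\delta\ne0$ for large $\lambda$. As $Q_\delta\ge0$, its values at these points are therefore positive, and they tend to $0$. Consequently,
$$(t_\delta,Nt_\delta^{1-1/N})\in\operatorname{Limsup}_{\eta\downarrow0}W_{\delta,\eta}.$$
Letting $\delta\downarrow0$, we obtain $(t^*,N(t^*)^{1-1/N})\in W$, contrary to (2). □

We now apply this estimate to set optimization. No continuity of $F$ is required.

**Theorem 1** *Let $(\mathrm P_\alpha)$ be metrically well-posed and of degree at most $d$. Then $h_\alpha(\varepsilon)\le\varepsilon^{1/N}$ for all sufficiently small $\varepsilon$, where*

(i) *$N\le d^{O(n^2m^2)}$ in general;*

(ii) *$N\le d^{O(nm^2)}$ if the solution set is finite;*

(iii) *$N\le d^{O(n\min\{n,m\})}$ if $(\mathrm P_\alpha)$ is a polynomial vector problem of degree at most $d$.*

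*Proof* (i) Let
$$\mathcal R_\alpha:=\{(x,z,t)\in M\times M\times[0,1]\mid F(x)\le^\alpha F(z)+te\}.$$
For $\alpha=l$, the last condition reads
$$\forall b\in\mathbb R^m\ \exists a\in\mathbb R^m:\quad b\notin F(z)\ \text{ or }\ \big(a\in F(x)\text{ and }b+te-a\in K\big).$$
For $\alpha=u$, it has the same form with $a\in F(x)$ quantified universally and $b\in F(z)$ existentially. Also, $\mathcal R_s=\mathcal R_l\cap\mathcal R_u$. By Lemma 2, $\mathcal R_\alpha$ has degree at most $D=d^{O(m^2)}$. The solution set is defined from $\mathcal R_\alpha$ by one universal block of $n$ variables, so it has degree at most $D'=d^{O(nm^2)}$.

Apply Proposition 1, with $q=n$, to
$$T:=\{(x,z,t)\in\mathcal R_\alpha\mid z\in\alpha\text{-}\operatorname{Min}F\}.$$
We obtain $N\le d^{O(n^2m^2)}$ such that, for small $\varepsilon$, each $x\in S_\alpha(\varepsilon)$ lies within $\varepsilon^{1/N}$ of a point $x^*$ with $(x^*,z^*,0)\in\operatorname{cl}T$ for some $z^*$. This $x^*$ is a limit of points of $S_\alpha(t_\nu)$ with $t_\nu\to0$. Metric well-posedness gives $\operatorname{dist}(x^*,\alpha\text{-}\operatorname{Min}F)=0$, which proves (i).

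(ii) For each solution $z$, apply the same argument to $\{(x,0,t)\mid(x,z,t)\in\mathcal R_\alpha\}$, with $q=1$ and $D'=2$.

(iii) Now $\mathcal R_\alpha$ has degree at most $d^2$, and the solution set has degree $d^{O(n)}$. The argument in (i) gives $N\le d^{O(n^2)}$. Alternatively, the set of minimal values
$$Z:=f(M)\setminus\big(f(M)+(K\setminus\{0\})\big)$$
has degree $d^{O(n)}$ by Lemma 2. Using $q=m$ and
$$T:=\{(x,z,t)\in M\times Z\times[0,1]\mid z+te-f(x)\in K\},$$
we get $N\le d^{O(nm)}$ in the same way. □

## 4 Slow Convergence and Sharpness of the Estimates

In all the constructions, $K=\mathbb R^m_+$ and $e=(1,\dots,1)$. Adding zero coordinates to the points of $M$ or to the values of $F$ does not change $h_\alpha$. So each example also exists in all larger dimensions.

Fix integers $d\ge2$ and $r\ge1$, and a sign $\kappa\in\{1,-1\}$. Put
$$E:=d^{r^2},\qquad\Omega:=\{(a,b)\in[0,1]^2\mid\kappa(b-a^E)>0\}.$$
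The key observation is that sets of degree $d$ in dimension $2r+4$ can compare functions on $\Omega$, although $\Omega$ is bounded by a curve of degree $E$.

**Proposition 2** *Let $M$ have degree at most $d$. Let $\psi_1,\dots,\psi_J:M\times[0,1]^2\to\mathbb R$ be bounded functions, continuous in the last two variables, whose graphs have degree at most $d$. For $\varepsilon\ge0$, write $p\preceq_\varepsilon p'$ if*
$$\psi_j(p,a,b)\le\psi_j(p',a,b)+\varepsilon\qquad\text{for all }j\text{ and all }(a,b)\in\Omega.$$
*Then there are $\varepsilon_0\in(0,1)$ and a compact-valued map $F:M\rightrightarrows\mathbb R^{2r+4}$, with graph of degree at most $d$, such that the following hold for every $\alpha\in\{l,u,s\}$.*

(i) *If $p\preceq_\varepsilon p'$, then $F(p)\le^\alpha F(p')+\varepsilon e$.*

(ii) *$F(p)\le^\alpha F(p')$ if and only if $p\preceq_0p'$.*

(iii) *If $0\le\varepsilon<\varepsilon_0$ and $F(p)\le^\alpha F(p')+\varepsilon e$, then $\psi_j(p)\le\psi_j(p')+\varepsilon$ for every $\psi_j$ that does not depend on $(a,b)$.*

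(iv) *If all $\psi_j$ are Lipschitz, then $F$ is Lipschitz for the Hausdorff distance.*

*Proof* Consider the relatively open subset
$$V:=\{v=(v_0,\dots,v_r)\in[0,1]^{r+1}\mid\kappa(v_i-v_{i-1}^{d^r})>0,\ i=1,\dots,r\}$$
of the cube. Its image under $v\mapsto(v_0,v_r)$ is $\Omega$. Indeed, composing the inequalities gives one inclusion. For the other, let $(a,b)\in\Omega$, and note that $a<1$ if $\kappa=1$ and $a>0$ if $\kappa=-1$. Take $v_0=a$ and $v_r=b$. For $1\le i<r$, choose $v_i$ sufficiently close to $v_{i-1}^{d^r}$ on the required side.

Let $B$ be the set of $(v,w)\in[0,1]^{r+1}\times[0,1]^r$ such that, for at least one $i\in\{1,\dots,r\}$,
$$w_1=v_{i-1}^d,\qquad w_j=w_{j-1}^d\ \ (2\le j\le r),\qquad\kappa(v_i-w_r)\le0.$$
Then $B$ is compact, has degree at most $d$, and projects onto $[0,1]^{r+1}\setminus V$.

Choose $\beta>\max_j\sup|\psi_j|$ and put $\iota(v,j):=(v,\ j,\ -j-\sum_iv_i)\in\mathbb R^{r+3}$. Define
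$$\begin{aligned}
\Gamma(p)&:=\{(\iota(v,j),\ 0,\ \psi_j(p,v_0,v_r))\mid v\in[0,1]^{r+1},\ 1\le j\le J\},\\
C_\pm&:=\{(\iota(v,j),\ \pm w,\ \pm\beta)\mid(v,w)\in B,\ 1\le j\le J\},\\
F(p)&:=\Gamma(p)\cup C_-\cup C_+,
\end{aligned}$$
where $j$ is an integer and the middle block lies in $\mathbb R^r$. Compactness of the values, the degree bound and (iv) follow from these formulas.

(i) The sets $C_\pm$ are common to all values of $F$, so only the points of $\Gamma(p)$ and $\Gamma(p')$ need attention. If $v\notin V$, such a point with index $(v,j)$ lies above a point of $C_-$ and below a point of $C_+$. If $v\in V$, the hypothesis compares the two points with index $(v,j)$. This gives both $F(p')+\varepsilon e\subset F(p)+K$ and $F(p)\subset F(p')+\varepsilon e-K$.

(ii), (iii) Suppose that $F(p)\le^lF(p')+\varepsilon e$, and let $v\in V$ and $1\le j\le J$. Some $y\in F(p)$ satisfies
$$y\le(\iota(v,j),0,\psi_j(p',v_0,v_r))+\varepsilon e\tag{4}$$
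coordinatewise. Let $\iota(v',j')$ be the first block of $y$. The coordinates of $\iota(v',j')-\iota(v,j)$ are at most $\varepsilon$ and have sum zero. Hence they all have modulus at most $(r+2)\varepsilon$.

If $\varepsilon=0$, then $(v',j')=(v,j)$. Since $v\in V$, the point $y$ is not in $C_\pm$. The last coordinate of (4) now gives $\psi_j(p,v_0,v_r)\le\psi_j(p',v_0,v_r)$. Together with (i), this proves (ii).

For (iii), fix one $v\in V$. Choose $\varepsilon_0$ so small that the above bound forces $j'=j$ and $v'\in V$ whenever $\varepsilon<\varepsilon_0$. Again $y\in\Gamma(p)$, and the last coordinate of (4) gives the assertion.

For $\alpha=u$, use instead a point $y\in F(p')$ with $y\ge(\iota(v,j),0,\psi_j(p,v_0,v_r))-\varepsilon e$. The same bound on its first block holds, and the argument is unchanged. Finally, $\le^s$ implies $\le^l$. □

For $\xi,\xi'\in[0,1]$, define the piecewise linear function
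$$\tau(\xi,\xi';a,b):=\big[\min\{\kappa(a-\xi),\ \kappa(\xi'-b)\}\big]_+,$$
where $[t]_+:=\max\{t,0\}$. It tests an inequality of degree $E$:
$$\tau(\xi,\xi';\cdot,\cdot)=0\text{ on }\Omega\iff\kappa(\xi'-\xi^E)\le0.\tag{5}$$
Indeed, if $\tau>0$ at $(a,b)\in\Omega$, then $\kappa\xi'>\kappa b>\kappa a^E>\kappa\xi^E$. Conversely, suppose that $\kappa\xi'>\kappa\xi^E$. Take $a=\xi+\kappa\delta\in[0,1]$ with $\delta>0$ small, and take $b$ strictly between $a^E$ and $\xi'$. Then $(a,b)\in\Omega$ and $\tau>0$ there.

We can now prove the main result.

**Theorem 2** *Let $d\ge2$, $k,r\ge1$, $n=2k+3$ and $m=2r+4$. There are a finite union of polytopes $M\subset\mathbb R^n$ and compact-valued maps $F_1,F_2:M\rightrightarrows\mathbb R^m$, with graphs of degree at most $d$, such that the following hold for every $\alpha\in\{l,u,s\}$.*

(i) *$F_1$ is Lipschitz, and its problem $(\mathrm P_\alpha)$ is metrically well-posed.*

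(ii) *The problem $(\mathrm P_\alpha)$ for $F_2$ is generalized well-posed.*

(iii) *For both maps, there are $c_1,c_2>0$ such that, for all small $\varepsilon>0$,*
$$c_1\varepsilon^{1/\rho}\le h_\alpha(\varepsilon)\le c_2\varepsilon^{1/\rho},\qquad\rho=d^{k^2r^2}+1.$$

*Proof* Take $\kappa=1$, and put $G:=E^k$ and $L:=G^k=d^{k^2r^2}$.

*Step 1: the data.* Write points of $\mathbb R^n$ as $p=(x,\xi,y,i)$, where $x=(x_0,\dots,x_k)$, $\xi=(\xi_1,\dots,\xi_k)$ and $y,i\in\mathbb R$. Let $M:=M_0\cup\dots\cup M_k$, where
$$\begin{aligned}
M_0&:=\{(x,0,y,0)\mid x\in[0,1]^{k+1},\ 0\le y\le x_0\},\\
M_i&:=\{(x,\xi,0,i)\mid x\in[0,1]^{k+1},\ \xi\in[0,1]^k\}\qquad(1\le i\le k).
\end{aligned}$$
On $M_i$ with $i\ge1$, put $\xi_0:=x_{i-1}$. Apply Proposition 2 to the following functions.

| Group | Value on $M_0$ | Value on $M_i$, $i\ge1$ |
|---|---|---|
| (A) | $x_j$ and $-x_j$, $0\le j\le k$ | $x_j$ and $-x_j$, $0\le j\le k$ |
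| (B) | $0$ | $-i$, $\ i-k$, and $-\xi_j$, $\ \xi_j-1$ for $1\le j\le k$ |
| (C) | $0$ | $\tau(\xi_{j-1},\xi_j;a,b)$, $1\le j\le k$ |
| (D) | $0$ | $\chi(x_i-\xi_k)$ |
| (E) | $yx_k$ | $0$ |

For $F_1$, take $\chi(t)=[t]_+$. For $F_2$, take $\chi(t)=0$ if $t<0$ and $\chi(t)=1$ if $t\ge0$. All the graphs have degree at most $2$. The pieces $M_i$ are at mutual distance at least $1$, so the functions defining $F_1$ are Lipschitz. Hence $F_1$ is Lipschitz.

*Step 2: the solution set.* By Proposition 2 (ii), the solutions are the minimal elements of $\preceq_0$. Let $p\in M_i$ with $i\ge1$, and let $p'\preceq_0p$. The function $-i$ in (B) excludes $p'\in M_0$, and then (A) and (B) force $p'=p$. So every point of $M_1\cup\dots\cup M_k$ is a solution.

Now let $p=(x,0,y,0)\in M_0$ and $p'=(x',\xi,0,i)\in M_i$ with $i\ge1$. We have just seen that $p\preceq_0p'$ is impossible. For the relation $p'\preceq_0p$, the inequalities from (B) and (E) hold automatically. By (5), this relation is therefore equivalent to
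$$x'=x,\qquad\xi_j\le\xi_{j-1}^E\ \ (1\le j\le k),\qquad\chi(x_i-\xi_k)=0.$$
The largest $\xi_k$ allowed by the middle inequalities is $x_{i-1}^G$. Thus no such $p'$ exists exactly when $x\in Z$, where
$$Z:=\begin{cases}\{x\in[0,1]^{k+1}\mid x_i>x_{i-1}^G,\ 1\le i\le k\}&\text{for }F_1,\\ \{x\in[0,1]^{k+1}\mid x_i\ge x_{i-1}^G,\ 1\le i\le k\}&\text{for }F_2.\end{cases}$$

Two points of $M_0$ are comparable only if they have the same $x$, and they are then ordered by $yx_k$. For $x\in Z$, we have $x_k\ge x_0^L\ge y^L$, so $yx_k=0$ only when $y=0$. Consequently,
$$\alpha\text{-}\operatorname{Min}F=M_1\cup\dots\cup M_k\cup\{(x,0,0,0)\mid x\in Z\}.\tag{6}$$

*Step 3: the upper estimate.* Let $\varepsilon<\varepsilon_0$ and $p=(x,0,y,0)\in S_\alpha(\varepsilon)\cap M_0$. Choose a solution $p'$ with $F(p)\le^\alpha F(p')+\varepsilon e$. Proposition 2 (iii), applied to the function $-i$, shows that $p'\in M_0$. Hence $p'=(x',0,0,0)$ with $x'\in Z$. Applied to (A) and (E), it gives $\|x-x'\|_\infty\le\varepsilon$ and $yx_k\le\varepsilon$. Since $x'_0\ge y-\varepsilon$ and $x'_k\ge(x'_0)^L$, we obtain
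$$[y-\varepsilon]_+^{L+1}\le yx'_k\le yx_k+\varepsilon\le2\varepsilon.$$
Thus $\|p-p'\|_\infty\le\varepsilon+(2\varepsilon)^{1/(L+1)}$. All points outside $M_0$ are solutions, so the upper estimate in (iii) follows. In particular, both problems are metrically well-posed. For $F_2$, the set (6) is compact, and Lemma 1 (i) proves (ii).

*Step 4: the lower estimate.* Let $0<t<1/2$. Starting from $x_0=t$ and taking each $x_i$ slightly above $x_{i-1}^G$, we find $x\in Z$ with $x_k\le2t^L$. For $\varepsilon=2t^{L+1}$, we have $(x,0,t,0)\preceq_\varepsilon(x,0,0,0)$. Hence $(x,0,t,0)\in S_\alpha(\varepsilon)$ by Proposition 2 (i). Every solution has $y=0$ by (6), and so
$$h_\alpha(\varepsilon)\ge t=(\varepsilon/2)^{1/(L+1)}.\qquad\square$$

*Remark 1* The exponent $k^2r^2$ comes from four nested chains. The chains in $w$ and $v$ use the two quantifiers in the set relation. The chain in $\xi$ uses the competing point in the definition of minimality, and the chain in $x$ lies in the solution set. The number of polynomials in the description is polynomial in $k$ and $r$. For instance, quadratic data with $n=23$ and $m=24$ give the order $2^{10000}+1$.

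The next result shows that three of the four factors remain under all the hypotheses of [19, Theorems 3 and 4], even with a unique solution.

**Theorem 3** *Let $d\ge2$, $n\ge2$ and $r\ge1$. There is a Lipschitz compact-valued map $F:[0,1]^n\rightrightarrows\mathbb R^{2r+4}$, with graph of degree at most $d$, such that for every $\alpha\in\{l,u,s\}$ the solution set is $\{0\}$, all level sets are path-connected, $(\mathrm P_\alpha)$ is generalized well-posed, and*
$$\rho_\alpha\ge d^{(n-1)r^2}.$$

*Proof* Apply Proposition 2 with $\kappa=-1$ to
$$\psi_j(x,a,b):=\tau(x_j,x_{j+1};a,b)\quad(1\le j<n),\qquad\psi_n(x):=x_n.$$
These functions are Lipschitz and nonnegative. By (5), they all vanish on $\Omega$ exactly when $x_{j+1}\ge x_j^E$ for all $j<n$ and $x_n=0$, that is, when $x=0$. So $0$ is the only solution, and Lemma 1 (ii) gives generalized well-posedness.

Starting from any $x$, decrease $x_1$ to $0$, then $x_2$, and so on. While $x_j$ decreases, $\psi_j$ does not increase. If $j>1$, the function $\psi_{j-1}$ stays zero because $x_{j-1}=0$. The other functions do not change. Hence every point $x'$ of this path satisfies $F(x')\le^\alpha F(x)$. By transitivity, each level set is path-connected.

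Finally, for $0<t<1$, the point $x=(t,t^E,\dots,t^{E^{n-1}})$ satisfies $x\preceq_\varepsilon0$ with $\varepsilon=t^{E^{n-1}}$. Thus $h_\alpha(\varepsilon)\ge\varepsilon^{1/E^{n-1}}$. □

The quadratic dependence on $n$ also occurs with a continuous objective and a compact solution set.

**Theorem 4** *Let $d\ge2$ and $k,q\ge1$. There are a compact set $M\subset\mathbb R^{k+q+3}$ of degree at most $d$ and a linear map $f:M\to\mathbb R^{k+3}$ whose vector problem is generalized well-posed, of order at least $d^{kq}$. The same conclusions hold, for all three relations, for a Lipschitz compact-valued map $F:M\rightrightarrows\mathbb R^6$ with graph of degree at most $d$.*

*Proof* Let $M$ consist of the points $(x,\xi,y,i)$ with $x=(x_0,\dots,x_k)\in[0,1]^{k+1}$ and $\xi\in\mathbb R^q$ that lie on one of the following sheets:

- $i=0$, $\xi=0$ and $y=0$;
- $i\in\{1,\dots,k\}$, $\xi_1=x_{i-1}^d$, $\xi_j=\xi_{j-1}^d$ for $2\le j\le q$, and $y=x_i-\xi_q$;
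- $i=k+1$, $\xi=0$ and $y=-x_k$.

Put $f:=(x,\ -\sum_jx_j,\ y)$ and $D:=d^q$. Sheet $i$ has exactly one point over each $x$, and this point depends continuously on $x$. Denote its $y$-coordinate by $g_i(x)$. Only points with the same $x$ are comparable, so this point is a solution exactly when $g_i(x)=\min_jg_j(x)$. The solution set is therefore nonempty and compact, and Lemma 1 (ii) applies.

A point of sheet $0$ is a solution only if $x_i\ge x_{i-1}^D$ for $1\le i\le k$ and $x_k\le0$, which forces $x=0$. For $0<t<1$, let $x=(t,t^D,\dots,t^{D^k})$ and $\varepsilon=t^{D^k}$. Then
$$g_0(x)=\dots=g_k(x)=0,\qquad g_{k+1}(x)=-\varepsilon.$$
The point of sheet $0$ over $x$ thus belongs to $S_\alpha(\varepsilon)$. Its distance to the solution set is at least $t$, since the other sheets are at distance at least $1$. Hence the order is at least $D^k$.

For the last assertion, apply Proposition 2 with $r=1$ to the components of $f$. The solution set is unchanged by part (ii), and the approximate solution sets can only grow by part (i). Lemma 1 (ii) applies again. □

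Combining these results, we obtain the table in Section 1.

**Corollary 1** *Let $n\ge5$, $m\ge6$, $d\ge2$ and $\alpha\in\{l,u,s\}$. The supremum of $\rho_\alpha$ over generalized well-posed problems of degree at most $d$, with compact $M\subset\mathbb R^n$ and values in $\mathbb R^m$, is $d^{\Theta(n^2m^2)}$. It is $d^{\Theta(nm^2)}$ over those with finitely many solutions, and $d^{\Theta(n\min\{n,m\})}$ over the polynomial vector problems of degree at most $d$ among them. The same statements hold for metric well-posedness.*

*Proof* The upper bounds follow from Theorem 1 and Lemma 1 (i). For the first two lower bounds, use Theorems 2 and 3 with
$$k=\lfloor(n-3)/2\rfloor\ge n/6,\qquad r=\lfloor(m-4)/2\rfloor\ge m/7.$$
For the third, use Theorem 4 with $q=\lfloor(n-3)/2\rfloor$ and $k=\min\{q,m-3\}$. □

*Remark 2* In Theorem 2, the solution set of $F_1$ is not closed and $F_2$ is not continuous. Consider the smaller class of [19, Theorem 3], in which $F$ is continuous and compact-valued and the solution set is compact. For $n\ge5$ and $m\ge6$, Theorems 1, 3 and 4 place its worst order between $d^{c(n^2+nm^2)}$ and $d^{Cn^2m^2}$, with absolute constants $c,C>0$. Hence the quadratic dependence on either dimension is sharp in this class when the other dimension is fixed. We have not determined the joint dependence for this class, nor the worst order for convex-valued maps.
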